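Claude

*Autonomous unpublished manuscript*

УДК 004.85

# WEAK LEARNING OF A BITHRESHOLD NEURON WITH UNIT WEIGHTS IS HARD FOR NETWORKS OF POLYNOMIAL WIDTH

**АНОТАЦІЯ** *Доведено, що для деякого $c>0$ вибірку в булевому кубі, яку розділяє один двопороговий нейрон з вагами ±1, NP-складно (відносно ймовірнісних зведень) відрізнити від вибірки, на якій жодна функція від $n^c$ порогових елементів не досягає точності $1/2+n^{-c}$.*

**АННОТАЦИЯ** *Доказано, что при некотором $c>0$ выборку в булевом кубе, разделимую одним двупороговым нейроном с весами ±1, NP-трудно (относительно вероятностных сводимостей) отличить от выборки, на которой никакая функция от $n^c$ пороговых элементов не достигает точности $1/2+n^{-c}$.*

**ABSTRACT** *Deciding whether one bithreshold neuron with weights ±1 separates two subsets of the Boolean cube is known to be NP-complete. We prove that the problem stays hard when the learner may use a much larger network and may err on almost half of the sample. There is a constant $c>0$ for which the following cases are NP-hard to distinguish under randomized reductions: a sample in $\{-1,1\}^n$ is separated by one such neuron, or no function of $n^c$ threshold units with real weights has accuracy $1/2+n^{-c}$ on it. Earlier NP-hardness theorems, even for general intersections of two halfspaces, treat a constant number of units and a constant advantage. The polynomial order cannot be improved, since a network of $O(n^2\log M)$ units that is correct on all $M$ examples can be found efficiently. The lower bound also applies to networks with smoothed bithreshold activations and a Lipschitz output stage.*

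**Keywords:** *bithreshold neuron, neural network, weak learning, complexity, lossless expander.*

## Introduction

A bithreshold neuron tests whether its input lies between two parallel hyperplanes. Kotsovsky [1], using a theorem of Blum and Rivest [2], showed that bithreshold separability is NP-complete even for two-valued inputs and weights ±1. That theorem concerns an exact fit by a single neuron. It does not exclude an efficient procedure that makes some errors or uses more neurons.

Such relaxations have been studied for the wider class of intersections of two halfspaces. Alekhnovich et al. [3] ruled out learning by intersections of any constant number of halfspaces. Khot and Saket [4] ruled out accuracy $1/2+\varepsilon$ by any function of $\ell$ halfspaces, for constant $\varepsilon$ and $\ell$ and inputs in $\mathbb R^n$, unless NP = RP. Ghoshal and Saket [5] obtained the same gap on the Boolean cube for two-term DNF. These are the closest results known to us. Hardness for unrestricted hypotheses, as in [6], requires a growing number of halfspaces in the target. It cannot hold for one bithreshold neuron, which is a quadratic threshold function and so can be learned by linear programming.

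Our proof passes through sparse solutions of real linear systems. Bhattiprolu, Guruswami, Lee and Ren [7] proved NP-hardness of that problem, under randomized reductions, for every constant gap in sparsity. We need a polynomial gap that also survives small violations of the equations, and we prove it here.

## Goal

The first goal is to strengthen the theorem of [1] to a polynomial number of units and an inverse-polynomial advantage, keeping both the Boolean inputs and the weights ±1. The second is to show that polynomial bounds are the right ones. The third is to examine whether the smoothed activations proposed in [1] remove the difficulty.

## Basic definitions

The bithreshold neuron with structure $(\mathbf w,t_1,t_2)$ outputs $-1$ if $t_1<(\mathbf w,\mathbf x)<t_2$, and $+1$ otherwise. It *separates* a sample $(A^+,A^-)$ if it outputs $+1$ on $A^+$ and $-1$ on $A^-$.

An *$\ell$-network* is an arbitrary function of the indicators of at most $\ell$ real halfspaces. This includes feedforward networks of any depth whose first layer consists of $\ell$ threshold units, and single neurons with $\ell$ thresholds. Its *accuracy* is the fraction of the sample that it classifies correctly.

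A *paired sample* consists of pairs $(\mathbf x_j^+,\mathbf x_j^-)$, with all points distinct, and $A^\pm=\{\mathbf x_j^\pm\}$. A halfspace *splits* a pair if it contains exactly one of its points. A network is correct on exactly one point of any pair that none of its halfspaces splits. Hence, if every halfspace splits at most a fraction $\rho$ of the pairs, every $\ell$-network has

$$\text{accuracy}\le \tfrac12+\tfrac12\,\ell\rho. \tag{1}$$

Nearby examples with opposite labels are used in [4], and this pairing argument in [5].

For a vector $z$, we write $|z|$ for the number of its nonzero entries and $\|z\|$ for its $\ell_1$-norm. The unit vector at position $x$ is $\delta_x$, and $[d]=\{1,\dots,d\}$. Logarithms are binary. Circuits have fan-in at most two, and their inputs and gates are called *nodes*.

We use Esseen's inequality [8]. Let $X_j$ be independent, let $X_j'$ be independent copies, and let $J$ be an interval of length $\tau>0$. Then

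$$\Pr\Big[\sum_jX_j\in J\Big]=O\bigg(\Big(\sum_j\mathbb E\min\{1,(X_j-X_j')^2/\tau^2\}\Big)^{-1/2}\bigg). \tag{2}$$

## Complexity of learning procedure

The following tool is proved in the next section.

**Proposition 1.** *There is an integer $c_0\ge1$ with the following property. For every fixed integer $C\ge2$, a polynomial-time algorithm maps a circuit with $N$ nodes, $N$ sufficiently large, to an integer matrix $H$ with $d$ columns, a vector $e\in\mathbb Z^d$ and an integer $L$ polynomial in $N$. Both dimensions of $H$, the sum of the absolute values of its entries, and $\|e\|$ are at most $L$. Moreover:*

1) *if the circuit is satisfiable, some $z\in\{0,1\}^d$ has $Hz=0$, $(e,z)=1$ and $|z|\le N^{c_0}$;*
2) *otherwise $\|z\|\le L\|Hz\|$ for every $z\in\mathbb R^d$ with $|z|\le N^C$.*

It is essential that $c_0$ does not depend on $C$. Our main result is the following.

**Proposition 2.** *There are $c>0$ and a randomized polynomial-time algorithm that maps a circuit with $N$ nodes to a paired sample in $\{-1,1\}^n$, $n\ge N$, such that with probability $1-o(1)$:*

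1) *if the circuit is satisfiable, the sample is separated by a bithreshold neuron with $\mathbf w\in\{-1,1\}^n$ and $t_1=-t_2$;*
2) *otherwise every halfspace splits at most a fraction $n^{-c}$ of the pairs, so for every $\ell$ all $\ell$-networks have accuracy at most $\frac12+\frac12\ell n^{-c}$.*

**Proof.** Put $k=N^{c_0}$ and $s=N^6k^2$. Apply Proposition 1 with $N^C=s$. In the satisfiable case, fix the vector $z$ that it provides.

*Step 1. Random sets of coordinates.* Choose $G=N^5k^2$ independent subsets of $[d]$, each containing every element independently with probability $p=1/(N^3k^2)$. With probability $1-o(1)$ they have two properties.

(a) In the satisfiable case, each set contains at most one element of the support of $z$. The failure probability is at most $Gk^2p^2=1/N$.

(b) For every $S\subseteq[d]$ of size $s$, all but at most $G/N$ of the sets meet $S$ in at least $ps/2=N^3/2$ elements. Indeed, one set fails for a given $S$ with probability at most $\exp(-ps/8)$, by Chernoff's bound. Since $G\le s$, the total failure probability is at most

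$$d^s2^G\exp\big(-Gps/(8N)\big)\le(2d)^s\exp(-Ns/8)=o(1).$$

Fix sets with these properties.

*Step 2. A random integer vector.* Choose one of the sets uniformly and call it $T$. Choose independent uniform bits $\xi_i\in\{0,1\}$, and a vector $\zeta$ with independent uniform entries in $[N]$. Put

$$f=2\sum_{i\in T}\xi_i\delta_i-e+H^{\mathsf T}\zeta .$$

All entries of $f$ have absolute value at most $2NL$. In the satisfiable case, (a) gives $(z,f)\in\{-1,1\}$ always.

Let $\beta=1/(4L^3)$. We claim that in the unsatisfiable case, for every $w\ne0$ and every interval $J$ of length $\beta\|w\|$,

$$\Pr[(w,f)\in J]=O(1/N). \tag{3}$$

Assume $\|w\|=1$, and let $w'$ retain the entries of $w$ of absolute value at least $\beta$. If $|w'|\ge s$, then by (b) the set $T$ contains at least $N^3/2$ of these entries with probability at least $1-1/N$. Conditioning on $T$ and $\zeta$ and applying (2) gives (3).

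If $|w'|<s$, we use $\|w-w'\|\le L\beta=1/(4L^2)$ to obtain

$$\|Hw\|\ge\|w'\|/L-L\|w-w'\|\ge1/(2L).$$

So some entry $(Hw)_j$ has absolute value at least $1/(2L^2)>\beta$. Once all other choices are fixed, at most one value of $\zeta_j$ puts $(w,f)$ in $J$. This proves (3).

*Step 3. A random Boolean pair.* Put

$$Q=2N^4L,\qquad \gamma=\beta/(4N^2Q),\qquad P=8NdQ^2/\gamma^2,\qquad n=2dP .$$

Given $f$, choose $u^+\in\{-1,1\}^{[d]\times[P]}$ with independent entries and $\mathbb E\,u^+_{ij}=f_i/Q$. These means are at most $N^{-3}$ in absolute value. Obtain $u^-$ from $u^+$ by replacing each entry, independently with probability $\gamma$, by a fresh uniform sign. The pair is $\mathbf x^\pm=(u^\pm,u^\pm)$.

The sample consists of $n^2$ independent pairs, each with its own $f$. Its size is polynomial in $N$, and fair coins simulate all the choices with exponentially small error. The points of one pair coincide with probability $(1-\gamma/2)^{dP}\le\exp(-N)$. Points of different pairs coincide with probability at most $(2/3)^{dP}$. Thus all points are distinct with probability $1-o(1)$.

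*Step 4. The satisfiable case.* Give weight $1$ to the first copy of $u_{ij}$ and weight $2z_i-1$ to the second. Then $(\mathbf w,\mathbf x^\pm)=2\sum_{i,j}z_iu^\pm_{ij}$. Given $f$, the mean of this sum has absolute value $2P/Q$ for $\mathbf x^+$ and $2(1-\gamma)P/Q$ for $\mathbf x^-$. By Hoeffding's inequality, a deviation of at least $\gamma P/Q$ has probability at most

$$2\exp\big(-\gamma^2P/(8dQ^2)\big)=2\exp(-N).$$

So the thresholds $\pm(2-\gamma)P/Q$ separate the whole sample with probability $1-o(1)$.

*Step 5. The unsatisfiable case.* On points $(u,u)$ every halfspace has the form $(\omega,u)>\theta$, up to complementation. We show that it splits a random pair with probability $O(1/N)$, uniformly in $\omega$ and $\theta$.

If $|\omega|\le N^2$, this probability is at most $\gamma N^2\le1/N$. Otherwise, by continuity, there is $\tau>0$ with

$$\sum_{i,j}\min\{1,\omega_{ij}^2/\tau^2\}=N^2. \tag{4}$$

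Call a position *heavy* if its weight exceeds $\tau$ in absolute value, and *light* otherwise. This division plays the role of the critical index used in [5]. There are at most $N^2$ heavy positions, and the squares of the light weights sum to at most $N^2\tau^2$. Let $w_i$ be the sum of the light weights $\omega_{ij}$ over $j$.

With probability at least $1-\gamma N^2$, no heavy position is resampled. Given $f$, the light part of $(\omega,u^+-u^-)$ has mean $\gamma(w,f)/Q$ and variance at most $2\gamma N^2\tau^2$. By Chebyshev's inequality, outside an event of probability $O(1/N)$, a split therefore implies

$$|(\omega,u^+)-\theta|\le\tau+\gamma\|w\|. \tag{5}$$

If $\gamma\|w\|\le\tau$, condition on $f$. Two independent copies of $u^+_{ij}$ differ with probability at least $1/4$. So (2) and (4) bound the probability of (5) by $O(1/N)$.

Suppose instead that $\tau<\gamma\|w\|$. By Chebyshev's inequality, the light part of $(\omega,u^+)$ is within $N^2\tau$ of $(w,f)/Q$, except with probability $N^{-2}$. Denote the heavy part by $Y$. Outside this exception, (5) implies

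$$|Y+(w,f)/Q-\theta|\le(N^2+2)\gamma\|w\|. \tag{6}$$

Replacing the heavy entries of $u^+$ by uniform signs independent of $f$ changes the probability of (6) by at most $N^2\cdot N^{-3}$. Condition on these signs. Then (6) confines $(w,f)$ to a fixed interval of length $2(N^2+2)\gamma Q\|w\|\le\beta\|w\|$, which has probability $O(1/N)$ by (3).

Finally, the set of pairs split by a halfspace is a symmetric difference of two halfspaces in $\mathbb R^{2n}$. These sets form a class of VC dimension $O(n)$. By uniform convergence [9], with probability $1-o(1)$ all their frequencies among the $n^2$ pairs are within $O(\sqrt{\log n/n})$ of their probabilities. This is $O(1/N)$, because $n\ge N^3$. Thus every halfspace splits a fraction $O(1/N)$ of the sample pairs. Since $n$ is bounded by a fixed power of $N$, this is at most $n^{-c}$ for some $c>0$. ∎

**Corollary 1.** *Unless* NP = RP*, no randomized polynomial-time algorithm can take a sample in $\{-1,1\}^n$ separated by a bithreshold neuron with weights ±1 and find, with probability $2/3$, an $n^{c/2}$-network of accuracy at least $\frac12+n^{-c/2}$. Here the network is given by its halfspaces and a circuit that combines them. The same holds for PAC learning, and for inputs in $\{a,b\}^n$ with fixed rational $a\ne b$.*

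**Proof.** Run the algorithm on the sample of Proposition 2, and check the width and accuracy of its output. This decides circuit satisfiability with bounded error. So NP ⊆ BPP, which implies NP = RP. A PAC learner is run on the uniform distribution over the sample. An affine change of the input alphabet preserves halfspaces and changes only the thresholds of the target neuron. ∎

## Representation of circuits by sparse solutions of linear systems

We now prove Proposition 1. We build linear systems whose sparse approximate solutions are close to signed combinations of encoded strings. Signed combinations of assignments, and their recursive encoding, go back to the super-assignments of Dinur, Kindler, Raz and Safra [10]. Here lossless hashing keeps the encoding of a single string much sparser than the solutions being controlled.

Throughout, $s$ is a sufficiently large integer and $K=s^4$. The implied constants in Lemmas 1–6 are absolute.

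A *measure* on a finite set $\Omega$ is any vector $\mu\in\mathbb R^\Omega$, and its *atoms* are the elements of its support. Its image under a map $h$ is $(h\mu)(v)=\sum_{h(x)=v}\mu(x)$. Taking images increases neither $|\mu|$ nor $\|\mu\|$. For an indexed family $\mathcal H$ of maps, write $\mathcal H\mu=(h\mu)_{h\in\mathcal H}$.

A family with at least four members is *$\varepsilon$-lossless* if

$$\mathbb E_{h\in\mathcal H}|h(S)|\ge(1-\varepsilon)|S|\qquad\text{for all }S\subseteq\Omega,\ |S|\le K .$$

Composing independently chosen members of two families adds their errors. Losslessness is preserved when extra outputs are appended. It is also preserved when the maps act on one component of a tuple and the other components are kept.

**Lemma 1.** *For $a\ge1$ and $0<\varepsilon\le1/2$ one can construct $(\varepsilon^{-1}a\log s)^{O(1)}$ linear maps $B_r:\mathbb F_2^a\to\mathbb F_2^b$, with $b=O(\log(sa/\varepsilon))$, such that the family $(B_r\otimes\mathrm{id}_U)_r$ is $\varepsilon$-lossless for every finite-dimensional space $U$ over $\mathbb F_2$.*

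**Proof.** Guruswami, Umans and Vadhan [11] proved the following. Let $\Pi$ be irreducible of degree $a$ over $\mathbb F_q$, and let $S$ be a set of at most $h^t$ polynomials of degree less than $a$. Then the tuples

$$\big(y,\ f(y),\ (f^h\bmod\Pi)(y),\ \dots,\ (f^{h^{t-1}}\bmod\Pi)(y)\big),\qquad f\in S,\ y\in\mathbb F_q,$$

take at least $(q-(a-1)(h-1)t)|S|$ values.

Put $\varepsilon'=\varepsilon/(2\log K)$. Let $h$ be the least power of two with $h\ge(a\log K)/\varepsilon'$, and put $q=h^2$ and $t=\lceil\log_hK\rceil$. For each $y$, the map from $f$ to the last $t$ entries is $\mathbb F_2$-linear, as observed by Cheraghchi [12]. Restricting to binary coefficients gives an $\varepsilon'$-lossless family with the required parameters.

View the elements of $\mathbb F_2^a\otimes U$ as matrices, with $B_r$ acting on each column. We show by induction on $|S|\le K$ that the expected loss $\mathbb E(|S|-|B_rS|)$ is at most $2\varepsilon'|S|\log|S|$. This is clear for one element. Otherwise, partition $S$ by the value of a nonconstant column into classes $S_1,S_2,\dots$ of nonincreasing sizes. Let $p_j$ be the probability that the $j$th value collides with an earlier one. Then $p_1=0$, and $\sum_{j\le u}p_j\le\varepsilon'u\le2\varepsilon'(u-1)$ for $u\ge2$. Summation by parts gives

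$$\sum_jp_j|S_j|\le2\varepsilon'\sum_{j\ge2}|S_j|.$$

The expected loss of $S$ is at most this quantity plus the expected losses of the classes. Since $|S_j|\le|S|/2$ for $j\ge2$, the induction closes. ∎

The *marked* version of this family consists of the maps $x\mapsto(B_rx,x_i)$ for all $r$ and $i$. It has the same properties, and so does its subfamily with any fixed mark $i$.

For $y=(y_h)_{h\in\mathcal H}$, call $x$ a *majority point* of $y$ if more than half of the numbers $y_h(h(x))$ are positive, or more than half are negative. Part (a) of the next lemma is the argument of Berinde et al. [13]. Part (b) is related to the decoding of expander codes [14].

**Lemma 2.** *Let $\mathcal H$ be $\varepsilon$-lossless on $\Omega$, with $\varepsilon\le1/8$.*

(a) *Let $\mu$ take values in a seminormed space and have at most $K$ nonzero values. Put $\|\mu\|=\sum_x\|\mu(x)\|$, and order the atoms by nonincreasing seminorm. Call an atom a follower under $h$ if an earlier atom has the same image, and a leader otherwise. The expected total seminorm of the followers is at most $\varepsilon\|\mu\|$, and $\|\mu\|\le2\,\mathbb E_h\|h\mu\|$.*

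(b) *If $|y|\le s|\mathcal H|$, there is a measure $\mu$ with $|\mu|\le3|y|/|\mathcal H|$ such that $y-\mathcal H\mu$ has no majority point.*

(c) *This $\mu$ satisfies $\|\mu-\mu'\|\le\|y-\mathcal H\mu'\|$ for every measure $\mu'$ with $|\mu'|\le s^3$.*

**Proof.** (a) The first $u$ atoms include at most $\varepsilon u$ followers in expectation. Summation by parts gives the first claim. Also, $\|h\mu\|$ is at least $\|\mu\|$ minus twice the total seminorm of the followers, which gives the second.

(b) Let $Z$ be the support of $y$, and put $\Gamma(X)=\{(h,h(x)):h\in\mathcal H,\ x\in X\}$. Start with $X=\varnothing$. As long as some $x\notin X$ has more than half of its pairs $(h,h(x))$ in $Z\cup\Gamma(X)$, add it to $X$. While $|X|\le K$,

$$\tfrac78|\mathcal H||X|\le|\Gamma(X)|\le|Z|+\tfrac12|\mathcal H||X|.$$

So the process stops with $|X|\le3|y|/|\mathcal H|$. Let $\mu$ minimize $\|y-\mathcal H\mu\|$ among measures supported on $X$. The residual is supported on $Z\cup\Gamma(X)$, so any majority point $x$ lies in $X$. A sufficiently small change of $\mu(x)$ would then decrease the norm, which is impossible.

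(c) Put $\nu=\mu'-\mu$ and $y'=y-\mathcal H\mu'$. The residual is $\mathcal H\nu+y'$. For each atom $x$ of $\nu$, and at least half of the maps $h$, the residual at $(h,h(x))$ does not have the sign of $\nu(x)$. In that case either $x$ is a follower, or $|\nu(x)|$ is at most $|y'_h(h(x))|$ plus the norm of the followers in its fibre. Summing and using (a),

$$\tfrac12|\mathcal H|\,\|\nu\|\le2\varepsilon|\mathcal H|\,\|\nu\|+\|y'\|.$$

The claim follows because $|\mathcal H|\ge4$. ∎

An *encoding* of $\Omega$ is a map $E:\Omega\to\{0,1\}^d$ together with an integer matrix $H$ such that $HE(x)=0$ for all $x$. Put $E\mu=\sum_x\mu(x)E(x)$. We require a *stability constant* $\kappa\ge1$: for every $z\in\mathbb R^d$ with $|z|\le s$ there must be a measure $\mu$ on $\Omega$ with

$$|\mu|\le|z|,\qquad\|z-E\mu\|\le\kappa\|Hz\|. \tag{7}$$

A function $\varphi$ on $\Omega$ is *readable* if we supply an integer matrix $R$ with $RE(x)=\delta_{\varphi(x)}$ for all $x$. We call $Rz$ its *reading* from $z$. Thus the reading from $E\mu$ is $\varphi\mu$.

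The *load* is an upper bound on $|E(x)|$. The *size* is a common upper bound on $\kappa$, on the total numbers of rows and columns of all supplied matrices, and on the sum of the absolute values of their entries. Only the matrices are constructed, always in time polynomial in the stated size. The map $E$ is not tabulated.

An *$n$-encoding* is an encoding of $\mathbb F_2^n$ with the following additional property: for each $i\in[n]$ there is a $\frac18$-lossless family $\mathcal H_i$ of readable maps whose last output bit is $x_i$.

We first encode short strings.

**Lemma 3.** *For $\log s\le n\le s$ there is an $n$-encoding of load $2^{O(\log^3n)}$ and size $s^{O(1)}2^{O(\log^3n)}$.*

**Proof.** Take a marked $\frac1{16}$-lossless family $\mathcal B$ of linear maps $\mathbb F_2^n\to\mathbb F_2^b$, with $b=O(\log s)$. Let $b'$ be a sufficiently large constant multiple of $\lceil\log s\rceil$, and call the elements of $\mathbb F_2^{b'}$ *tags*. Lemma 1, with outputs padded by zeros, gives a $\frac18$-lossless family $\mathcal G$ of maps $\mathbb F_2^{b'}\times\mathbb F_2^b\to\mathbb F_2^{b'}$. Both families have at most $D=n^{O(1)}$ members.

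For an interval $J\subseteq[n]$, we construct an encoding $E_J$ of the pairs $(t,x)$, where $t$ is a tag and $x\in\mathbb F_2^n$ is supported on $J$. All maps $(t,x)\mapsto(t,Bx)$, $B\in\mathcal B$, will be readable by matrices that do not increase the norm. For $J=[n]$ we use only the tag $0$, which gives the lemma.

If $|J|=1$, take $E_J(t,x)=\delta_{(t,x)}$, with no equations. Otherwise split $J$ into halves $J_1,J_2$ and write $x=x_1+x_2$ accordingly. The family $\mathcal P$ of maps

$$(t,x)\mapsto(t,Bx_1,B'x_2),\qquad B,B'\in\mathcal B,$$

is $\frac18$-lossless. The vector $E_J(t,x)$ consists of the *table* $y=\mathcal P\delta_{(t,x)}$ and the *copies*

$$E_{J_1}\big(G(t,B'x_2),\,x_1\big),\qquad E_{J_2}\big(G(t,Bx_1),\,x_2\big),$$

indexed by $(G,B')\in\mathcal G\times\mathcal B$ and $(G,B)\in\mathcal G\times\mathcal B$, respectively.

Impose the equations of every copy. In addition, require the reading for $B$ from the $J_1$-copy $(G,B')$ to equal the image of $y_{B,B'}$ under $(t,u,v)\mapsto(G(t,v),u)$. Impose the symmetric equations for $J_2$. The map $(t,Bx)$ is read from $y_{B,B}$ through $(t,u,v)\mapsto(t,u+v)$.

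To prove stability, let $|z|\le s$, and let $y$ be its table. Let $k$ and $\kappa$ bound the loads and stability constants of the two halves. Call a quantity *small* if it is at most $D^{O(1)}k\kappa\|Hz\|$.

Apply (7) to each copy. The resulting measures have at most $s$ atoms in total. Let $X_i$ be the set of strings occurring in the atoms of the $J_i$-copies, and let $W_i$ be the span of $\{\mathcal B\delta_x:x\in X_i\}$. For each tag $t$, arrange the table as a matrix $Y_t$ with rows $(B,u)$ and columns $(B',v)$.

Fix $B'$, and consider the vector-valued function that sends $(t,v)$ to column $(B',v)$ of $Y_t$. It has at most $s$ nonzero values. Use the distance to $W_1$ as the seminorm. By the equations for the copy $(G,B')$ and its stability, the image of this function under every $G$ has small total seminorm. By Lemma 2(a), so does the function itself. Hence the total distance of all columns from $W_1$ is small. Symmetrically, the total distance of all rows from $W_2$ is small.

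Replace each column by a nearest point of $W_1$. At small total cost, this replaces $Y_t$ by

$$\sum_{x\in X_1}(\mathcal B\delta_x)\,m_{t,x},$$

where the $m_{t,x}$ are row vectors, taken to be zero when $Y_t=0$. The rows of these matrices still have small total distance from $W_2$. Apply Lemma 2(a) to $x\mapsto m_{t,x}$, now with the distance to $W_2$ as seminorm. It shows that the $m_{t,x}$ have small total distance from $W_2$.

Replace them by nearest points of $W_2$. We obtain a measure $\mu'$ with $\|y-\mathcal P\mu'\|$ small. It involves at most $s$ tags and only strings in $X_1+X_2$, so $|\mu'|\le s^3$. Parts (b) and (c) of Lemma 2 now give $\mu$ with $|\mu|\le|y|$ and $\|y-\mathcal P\mu\|$ small.

It remains to compare the copies. Let $\nu$ be the measure obtained for the $J_1$-copy $(G,B')$. Let $\tilde\nu$ be the image of $\mu$ under $(t,x)\mapsto(G(t,B'x_2),x_1)$. By the equations, $\nu-\tilde\nu$ has small image under each map $(t,x)\mapsto(t,Bx)$. So it is small by Lemma 2(a). All estimates so far hold without the factor $k$. Applying $E_{J_1}$ multiplies the norm by at most $k$, so this copy is at small distance from $E_{J_1}\tilde\nu$. The $J_2$-copies are treated in the same way. Thus $\|z-E_J\mu\|$ is small.

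At height $j$ of the recursion, the load is $D^{O(j)}$ and the stability constant is $D^{O(j^2)}$. The dimensions and absolute entry sums of the matrices are $s^{O(1)}D^{O(j)}$. Take $j=\lceil\log n\rceil$. ∎

**Lemma 4.** *Suppose an $n$-encoding has load $k$ and size $L$. Let a circuit with at most $n$ nodes accept a set $\Omega$, possibly empty, and compute at most $n$ functions, each with at most $b$ output bits. Then $\Omega$ has an encoding of load $O(nk)$ and size $(2^bnL)^{O(1)}$ in which these functions are readable.*

**Proof.** Pad the circuit to $n$ nodes, and identify an input with the string $x$ of all node values. Then $\Omega$ is defined by $O(n)$ conditions, each restricting the pattern $x_S$ on a set $S$ of at most three nodes. For each function to be read, add a condition that allows all patterns on its output nodes. We denote a condition by its set $S$.

For every condition $S$ and every allowed pattern $\alpha$, introduce a block $z^{S,\alpha}$. In the encoding of $x$, this block is $E(x)$ if $x_S=\alpha$, and zero otherwise. Impose the following equations:

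1) $Hz^{S,\alpha}=0$;
2) for $i\in S$ and $h\in\mathcal H_i$, the reading of $h$ from $z^{S,\alpha}$ vanishes at all values whose last bit differs from $\alpha_i$;
3) $\sum_\alpha z^{S,\alpha}$ is the same for all $S$.

The sum of the entries of a reading from $E(x)$ is $1$. Applying this functional to the blocks reads $x_S$, and hence the required functions. The load and the matrices obey the stated bounds.

Let $|z|\le s$. Here *small* means at most $(2^bnL)^{O(1)}$ times the norm of the violation of the equations. Apply (7) to each block to obtain $\mu^{S,\alpha}$. By the second group of equations and Lemma 2(a), the part of $\mu^{S,\alpha}$ on $\{x_i\ne\alpha_i\}$ is small for each $i\in S$. Delete these parts, and put $\mu^S=\sum_\alpha\mu^{S,\alpha}$. Then $|\mu^S|\le|z|$. By the third group and Lemma 2(a) for $\mathcal H_1$, all differences $\mu^S-\mu^{S'}$ are small.

Fix $S_0$ and let $\mu$ be the restriction of $\mu^{S_0}$ to $\Omega$. Since $\mu^S$ vanishes on strings that violate $S$,

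$$\|\mu^{S_0}-\mu\|\le\sum_S\|\mu^{S_0}-\mu^S\|,$$

which is small. So each $\mu^{S,\alpha}$ is at small distance from the restriction of $\mu$ to $\{x_S=\alpha\}$. This proves (7). ∎

Lemmas 3 and 4 alone give a quasi-polynomial construction. To make it polynomial, we split a long string into overlapping short ones. The next lemma reassembles them. It adapts plane testing of tensor codes [15] to signed measures.

Let $V=\mathbb F_2^a$. Let $B_r:V\to W$, $r\in[D]$, be a family as in Lemma 1, possibly marked, with $\varepsilon\le1/(2700a)$. On $V\otimes V\otimes V\otimes U$ and its images, write $B^j_r$ for the action of $B_r$ on factor $j\in\{1,2,3\}$. Actions on different factors commute.

**Lemma 5.** *Let $\mu^j_r$ be measures on the target spaces of the maps $B^j_r$, each with at most $s$ atoms. Suppose that*

$$\|B^{j'}_{r'}\mu^j_r-B^j_r\mu^{j'}_{r'}\|\le\Delta\qquad\text{for all } j\ne j' \text{ and all } r,r'. \tag{8}$$

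*Then there is a measure $\mu$ on $V\otimes V\otimes V\otimes U$ with*

$$|\mu|\le\frac1D\sum_{j,r}|\mu^j_r|,\qquad\sum_{j,r}\|\mu^j_r-B^j_r\mu\|\le\frac{3D\Delta}{\varepsilon}.$$

**Proof.** Take $\mu$ from Lemma 2(b), applied to the $3D$ maps $B^j_r$. The residuals $\lambda^j_r=\mu^j_r-B^j_r\mu$ have at most $4s$ atoms each, satisfy (8), and have no majority point. Put $T=\max_j\mathbb E_r\|\lambda^j_r\|$, and assume that the maximum is attained at $j=1$. It suffices to prove $\varepsilon T\le\Delta$. We suppose that $\Delta<\varepsilon T$ and find a majority point.

Fix seeds $r_1,r_2,r_3$ and omit them from the notation. Each $\lambda^j$ is mapped to $W\otimes W\otimes W\otimes U$ by the other two maps. For an element $v$ of that space, let $x^j$ be the leader of $\lambda^j$ above $v$, and let $a^j$ be its coefficient. Put $a^j=0$ if there is no atom above $v$.

Let $\eta_v$ be the total norm, above $v$, of the followers of the three measures and of the three differences in (8). For independent uniform seeds, Lemma 2(a) gives

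$$\mathbb E\sum_v\eta_v\le3\cdot2\varepsilon T+3\Delta\le9\varepsilon T .$$

For $j\ne j'$ we have

$$\|a^j\delta_{B^{j'}x^j}-a^{j'}\delta_{B^jx^{j'}}\|\le\eta_v .$$

Call $v$ *clean* if $|a^1|>2\eta_v$. For clean $v$, this inequality shows that $a^2$ and $a^3$ have the sign of $a^1$ and exceed $\eta_v$ in absolute value. It also shows that

$$B^2x^1=B^1x^2,\qquad B^3x^1=B^1x^3,\qquad B^3x^2=B^2x^3. \tag{9}$$

The atoms of $\lambda^1$ that are not leaders above clean elements have total norm at most $3\sum_v\eta_v$. Choose $(r_1,x)$ with probability $|\lambda^1_{r_1}(x)|/(DT)$. By averaging, we can fix $(r_1,x)$ so that $x$ is the leader above a clean element for all but a fraction $27\varepsilon$ of the pairs $(r_2,r_3)$. Call those pairs *good*.

For a good pair $(r,t)$, the atom $x^2$ is the unique atom of largest absolute coefficient in $\lambda^2_r$ on the set $\{y:B^1_{r_1}y=B^2_rx\}$. It therefore depends only on $r$, and we call it $y_r$. Likewise $x^3=y'_t$ depends only on $t$. By (9),

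$$B^3_ty_r=B^2_ry'_t\qquad\text{for good }(r,t). \tag{10}$$

Call $r$ *typical* if $(r,t)$ is good for all but a fraction $1/(10a)$ of the $t$. At least $0.9D$ seeds are typical, because $270a\varepsilon\le0.1$.

Losslessness for two-element sets shows that a nonzero vector or tensor is annihilated by at most $2\varepsilon D$ seeds. So we can choose at most $a$ typical seeds $\rho_i$ whose maps are jointly injective on $V$. Take linear maps $C_i$ with $\sum_iC_iB_{\rho_i}=\mathrm{id}_V$. Put $X=\sum_iC_iy_{\rho_i}$, with $C_i$ acting on the second factor.

At least $0.9D$ seeds $t$ form good pairs with all the $\rho_i$. For them, (10) gives $B^3_tX=y'_t$. For each typical $r$ we then have $B^3_t(B^2_rX-y_r)=0$ for at least $0.8D$ seeds $t$, so $B^2_rX=y_r$.

Thus at least $1.8D$ of the $3D$ images of $X$ have residual coefficients with the sign of $\lambda^1_{r_1}(x)$. So $X$ is a majority point, a contradiction. ∎

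**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $a\ge2$, $m\ge3$, $a^m\le s$ and $n'\ge(a\log^ms)^{C_0}$. From an $n'$-encoding of load $k$ and size $L$ one can construct an $a^m$-encoding of load $(a\log s)^{O(m)}n'k$ and size $(sn'L)^{O(1)}$.*

**Proof.** Put $V=\mathbb F_2^a$ and $\varepsilon=1/(2700am)$. Take the marked family $B_r:V\to W$, $r\in[D]$. Here $D=(a\log s)^{O(1)}$ and $b=\dim W=O(\log s)$. Identify strings of length $a^m$ with tensors $X\in V^{\otimes m}$.

A *face* is a word $F\in([D]\cup\{*\})^m$. Its dimension is its number of stars, and its subfaces are obtained by filling in stars. *Points* have dimension $0$ and *planes* have dimension $2$. Let $B_F$ be the tensor product of the indicated maps, with the identity at each star.

For a subface $F'\subseteq F$, the map $B_{F'}$ factors through $B_F$. Write $\nu|_{F'}$ for the resulting image of a measure $\nu$ on the target space of $B_F$. The maps from a face of positive dimension to its points form an $m\varepsilon$-lossless family, and $m\varepsilon\le\frac1{16}$.

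Take a $\frac1{16}$-lossless linear family $\mathcal G$ on $W^{\otimes m}$ from Lemma 1. Append to each of its maps the entry indexed by the last coordinate of $W$ in every factor. If a point $p$ has marks $i_1,\dots,i_m$, then the last bit of $GB_pX$ is $X_{i_1\dots i_m}$.

For a plane $P$, the string $B_PX$ has $a^2b^{m-2}$ bits. All values $GB_pX$, for $p\subseteq P$ and $G\in\mathcal G$, are computed from it by a circuit with $(ab^m)^{O(1)}$ nodes. Their number obeys the same bound, and each has $O(\log(sb^m))$ bits. For a suitable $C_0$, Lemma 4 therefore gives an encoding $E_P$ of the target space of $B_P$ in which they are all readable.

Define $E(X)=(E_P(B_PX))_P$. Impose the equations of each $E_P$, and require all planes through a point $p$ to give the same reading for each $(p,G)$. For fixed marks, the maps $GB_p$ form a $\frac18$-lossless readable family, as an $a^m$-encoding requires. There are at most $m^2D^m$ planes, which gives the bound on the load. Since $(a\log s)^m\le sn'$, the matrices obey the size bound.

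Let $|z|\le s$. Stability of the $E_P$ gives measures $\mu_P$ with $\sum_P|\mu_P|\le|z|$. For each point $p$, choose one plane $P$ through it and put $\pi_p=\mu_P|_p$. The equations and Lemma 2(a) for $\mathcal G$ give

$$\|\mu_P|_p-\pi_p\|\le\eta_2:=(sn'L)^{O(1)}\|Hz\|\qquad\text{for all }p\subseteq P.$$

By induction on $j\ge2$, we construct for every face $F$ of dimension $j$ a measure $\mu_F$ with

$$|\mu_F|\le\sum_{P\subseteq F}|\mu_P|,\qquad\|\mu_F|_p-\pi_p\|\le\eta_j\quad(p\subseteq F). \tag{11}$$

Given a face of dimension $j+1$, select three of its stars. Consider the $3D$ subfaces obtained by filling in one of them. Two such subfaces with different filled positions meet in a face of positive dimension. At every point of that face, their measures differ by at most $2\eta_j$. By Lemma 2(a), condition (8) holds with $\Delta=4\eta_j$.

Let $\mu_F$ be the measure given by Lemma 5. Every plane lies in at most three of the subfaces, and $D\ge3$, so the first bound in (11) holds. Every point of $F$ lies in one of the subfaces, so the second holds with $\eta_{j+1}=(1+12D/\varepsilon)\eta_j$.

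For the full face we obtain a measure $\mu$ on $V^{\otimes m}$ with $|\mu|\le|z|$. Lemma 2(a) gives $\|B_P\mu-\mu_P\|\le4\eta_m$ for every plane. Since $\eta_m\le(a\log s)^{O(m)}\eta_2$, applying $E_P$ and summing over the planes proves (7) within the size bound. ∎

**Proof of Proposition 1.** Put $s=N^C$, $\Lambda=\log N$ and $m=\lceil\Lambda^{1/4}\rceil$. For $N$ large in terms of $C$, we have $\log\log s\le2\log\Lambda$.

Let $n_0=a_0^m$ be the least $m$th power that is at least $N$. For $j=0,1,2$, let $n_{j+1}=a_{j+1}^m$ be the least $m$th power that is at least $(a_j\log^ms)^{C_0}$. Rounding up to an $m$th power costs a factor of at most $2^m$. So $n_0\le N^2$ and $\log n_{j+1}=O(m^{-1}\log n_j+m\log\Lambda)$. Hence

$$\log n_1=O(\Lambda^{3/4}),\qquad\log n_2=O(\Lambda^{1/2}),\qquad\log n_3=O(\Lambda^{1/4}\log\Lambda).$$

Lemma 3 gives an $n_3$-encoding of load $N^{o(1)}$ and size $s^{O(1)}$. Apply Lemma 6 three times to obtain an $n_0$-encoding of size $s^{O(1)}$. Since $\log^ms=N^{o(1)}$, its load is $N^{O(1)}$ with an exponent independent of $C$.

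Finally, apply Lemma 4 to the given circuit, with its output bit readable. Let $L$ be the resulting size, and let $e$ be the sum of the rows of the reading matrix. If $x$ is accepted, then $z=E(x)$ satisfies the first assertion. If no input is accepted, the only measure on $\Omega$ is zero, and (7) is the second assertion. ∎

## Feedforward nets with bithreshold and smoothed activations

A wider network does remove the difficulty. The proof is an application of Gaussian rounding of semidefinite programs, in the manner of Goemans and Williamson [16].

**Proposition 3.** *Let a sample of $M\ge2$ points in $\{-1,1\}^n$ be separated by a bithreshold neuron with weights ±1. In randomized polynomial time one can find a threshold vote of $O(n^2\log M)$ bithreshold neurons that separates it. If $|A^+|=|A^-|$, one of these neurons has accuracy $\frac12+\Omega(1/n)$.*

**Proof.** We may assume that both classes are nonempty. Let $a\le b$ be the extreme values of $(\mathbf w,\mathbf x)$ on $A^-$. On $A^+$ the values are at most $a-1$ or at least $b+1$. Put $\hat{\mathbf x}=(\mathbf x,1)$ and $v=(2\mathbf w,-a-b)/(b-a+1)$. Then $|(v,\hat{\mathbf x})|\le1-\frac1{3n}$ on $A^-$, and $|(v,\hat{\mathbf x})|\ge1+\frac1{3n}$ on $A^+$.

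Consider the program

$$Y\succeq0,\qquad\hat{\mathbf x}^{\mathsf T}Y\hat{\mathbf x}\le1\ \text{ on }A^-,\qquad\hat{\mathbf x}^{\mathsf T}Y\hat{\mathbf x}\ge1+\tfrac1{3n}\ \text{ on }A^+ .$$

Its feasible region contains a ball of inverse-polynomial radius around the polynomially bounded matrix $vv^{\mathsf T}+I/(10n(n+1))$. So the ellipsoid method finds a feasible $Y$.

Draw a centred Gaussian vector $\mathbf g$ with covariance $Y$, and let a neuron output $-1$ exactly when $|(\mathbf g,\hat{\mathbf x})|<1$. Let $p_0$ be the standard normal probability of $(-1,1)$. The neuron outputs $-1$ with probability at least $p_0$ at each point of $A^-$, and at most $p_0-\Omega(1/n)$ at each point of $A^+$. Polynomially many bits of precision preserve this gap.

By Hoeffding's inequality, with high probability $O(n^2\log M)$ independent neurons reproduce the gap at all $M$ points. Thresholding their votes separates the sample. Averaging their accuracies gives the last claim. ∎

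We turn to the smoothed activations of [1], such as $1-2e^{-x^2}$. Both activations proposed there have total variation at most $4$, as do the logistic function and $\tanh$.

**Corollary 2.** *Consider a network*

$$g(\mathbf x)=\Psi\big(\psi_1((\mathbf w_1,\mathbf x)),\dots,\psi_\ell((\mathbf w_\ell,\mathbf x))\big).$$

*Let the $\mathbf w_i$ be arbitrary, let each $\psi_i$ have total variation at most $V$, and let $\Psi$ be $\lambda$-Lipschitz for the $\ell_1$-norm. In the second case of Proposition 2, the mean squared error of $g$ on the sample is at least $1-\lambda\ell Vn^{-c}$.*

**Proof.** Order the values of $(\mathbf w_i,\mathbf x)$ on the sample. Each gap between consecutive values is crossed by at most a fraction $n^{-c}$ of the pairs. So the average absolute change of $\psi_i$ within a pair is at most $Vn^{-c}$, and that of $g$ is at most $\lambda\ell Vn^{-c}$. Writing $g^\pm=g(\mathbf x^\pm)$, we have

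$$\tfrac12\big((g^+-1)^2+(g^-+1)^2\big)\ge\tfrac14\big(2-(g^+-g^-)\big)^2\ge1-|g^+-g^-|.$$

Averaging over the pairs completes the proof. ∎

The zero function has error $1$. Hence, unless NP = RP, no efficient training procedure for such networks with $\lambda\ell V\le n^{c/2}$ can guarantee to beat it by $2n^{-c/2}$ on all samples separated by a bithreshold neuron with weights ±1. This includes backpropagation run for polynomial time.

## Results and discussion

Table 1 compares the hardness results. In every row the target classifies the sample without error.

Table 1 − Hypotheses that are NP-hard to find

| Result | Inputs | Target | Hypothesis | Accuracy |
|---|---|---|---|---|
| [1] | Boolean | bithreshold, weights ±1 | one bithreshold neuron | $1$ |
| [4] | real | two halfspaces | $O(1)$-network | $\frac12+$ any constant |
| [5] | Boolean | two-term DNF | $O(1)$-network | $\frac12+$ any constant |
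| Corollary 1 | Boolean | bithreshold, weights ±1 | $n^{\Omega(1)}$-network | $\frac12+n^{-\Omega(1)}$ |

The region between the thresholds is an intersection of two halfspaces, so Corollary 1 contains the theorem of [4]. By Proposition 3, neither the width nor the reciprocal of the advantage can be made superpolynomial for this class of targets on samples of polynomial size.

Two limitations remain. Our reduction is randomized, whereas the reduction for exact separability in [1, 2] is deterministic. Also, the exponent $c$ is small, and we have not determined its best value.

## Conclusions

Assuming NP ≠ RP, the first-layer width that a threshold network needs for efficient learning of one bithreshold neuron with weights ±1 on the Boolean cube is $n^{\Theta(1)}$. The lower bound holds even when the network only has to beat random guessing by $n^{-c}$, for a small constant $c>0$. With a Lipschitz output stage, smoothing the activation function does not remove this worst-case obstacle.
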